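# Cascaded Hebbians revisited: convergence and rate from one inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Szepesvári (Szepesvári, 1996) on iterations driven by a convergent sequence of parameters. By Bernoulli's inequality, every step of such an iteration either contracts the error or brings it below a fixed multiple of the current parameter error. The error is therefore controlled by a single past parameter error, and both the limit and the rate can be read off from this bound. The theorem on cascaded Hebbian learning follows in the same way. Its original rate statement needs a restriction, as an example shows. The results are illustrated on the PCA-Hebbian network of Michaels (Michaels, 1995).

## 1 Introduction

Many neural networks are trained by a different rule in each layer. Examples are the networks of Moody and Darken (Moody and Darken, 1989) and Michaels (Michaels, 1995). The convergence of such schemes was investigated by Benaim (Benaim, 1996) and Szepesvári (Szepesvári, 1996).

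Suppose that the hidden weights $\mathbf u_t$ of a network converge to $\mathbf u^*$, unaffected by the output weights $\mathbf v_t$. One wants to know whether $\mathbf v_t$ has the limit and the rate that it would have with the hidden weights frozen at $\mathbf u^*$. Szepesvári answered this by a general theorem on iterations in Banach spaces. If $d_t$ is the distance between the actual and the frozen iteration and $e_t$ is the parameter error, his assumptions give

$$d_{t+1}\le a_td_t+C(1-a_t)e_t,\qquad 0\le a_t\le 1. \tag{1}$$

His proof consists of five lemmas. It expands (1) into a weighted sum, proves a Toeplitz-type summability theorem to get the limit, and compares a sum with an integral to get the rate.

The shortest existing route known to us combines two standard lemmas. The limit comes from the lemma of Xu (Xu, 2002), whose proof fixes an $\varepsilon$, waits until $Ce_t\le\varepsilon$, and iterates an inequality for $d_t-\varepsilon$. The rate comes from the lemma of Chung (Chung, 1954). This takes a second argument, in which one verifies a proposed majorant, or rescales the recursion and estimates it again. Compact recent versions are given by Jiang et al. (Jiang et al., 2024, Theorem 2.1) and Tatarenko et al. (Tatarenko et al., 2026, Lemma 9).

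Here one argument replaces the two. For every $0<\gamma<1$, inequality (1) implies

$$d_{t+1}\le\max\Big\{a_t^\gamma d_t,\ \frac{Ce_t}{1-\gamma}\Big\}. \tag{2}$$

Going back to the last step at which the second entry attained the maximum bounds the error by one term. The limit and the rate are both immediate from that term. There is no sum or integral to estimate, no majorant to guess and no $\varepsilon$ to choose. For the limit alone the proof of Xu's lemma is about as short as ours. The saving is that the same few lines also give the rate, with the best constant.

The ingredients have precedents. Passing between additive and maximum forms of a Lyapunov inequality is standard in the theory of input-to-state stability (Noroozi et al., 2018). Bounding a state by the largest discounted past input is the idea of Grüne's input-to-state dynamical stability (Grüne, 2002). The last index at which a sequence fails to decrease was used by Maingé (Maingé, 2008). Our contribution is to combine these ideas with the factor $a_t^\gamma$, which lets the hypotheses on products of the $a_t$ be used as they stand. We have not seen the theorem proved in this way.

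Section 2 states the theorems and relates them to the original statements. Section 3 treats the network of Michaels. The proofs of the theorems are in the Appendix, which uses no result from the works cited.

## 2 Results

The main theorem is Theorem 2.1 of (Szepesvári, 1996), with an explicit constant added in the last part. Empty products equal 1.

**THEOREM 2.1** *Let $X$ and $Y$ be normed spaces, let $U_n:X\times Y\to X$ and $\theta_n\in Y$ for $n\ge0$, and let $\theta_\infty\in Y$, $x_\infty\in X$. Starting from $x_0=y_0$, define*

$$x_{n+1}=U_n(x_n,\theta_\infty),\qquad y_{n+1}=U_n(y_n,\theta_n).$$

*Let the numbers $L_n^x,L_n^\theta\ge0$ satisfy, for all $x,y\in X$ and $\theta\in Y$,*

$$\|U_n(x,\theta_\infty)-U_n(y,\theta_\infty)\|\le L_n^x\|x-y\|,\qquad \|U_n(x,\theta)-U_n(x,\theta_\infty)\|\le L_n^\theta\|\theta-\theta_\infty\|.$$

1. *For every $n\ge0$,*

$$\|y_{n+1}-x_\infty\|\le\|x_{n+1}-x_\infty\|+\sum_{s=0}^n\|\theta_s-\theta_\infty\|\,L_s^\theta\prod_{t=s+1}^nL_t^x. \tag{3}$$

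2. *Suppose that $x_n\to x_\infty$, that $\theta_n\to\theta_\infty$, and that for some $C>0$ and all $n\ge0$*

$$L_n^\theta\le C(1-L_n^x),\qquad \prod_{t=n}^\infty L_t^x=0. \tag{4}$$

*Then $y_n\to x_\infty$.*

3. *Let $c>0$ and $0<\alpha<1$. Suppose that $L_n^\theta\le c/n$, $L_n^x\le1-1/n$ and $\|\theta_n-\theta_\infty\|\le Mn^{-\alpha}$ for all $n\ge1$. Then*

$$\|y_{n+1}-x_{n+1}\|\le\frac{cM}{1-\alpha}\,n^{-\alpha}\qquad(n\ge1), \tag{5}$$

*and so $\|y_n-x_\infty\|=\mathcal O\big(\max(n^{-\alpha},\|x_n-x_\infty\|)\big)$.*

Inequality (3) corrects two slips in the original display, which has $n$ in place of $n+1$ and lacks the factor $L_s^\theta$ (the factor does appear in the original Lemma 3.2). Both corrections are needed. Take $U_n(x,\theta)=2\theta$ on the real line, with $L_n^x=0$ and $L_n^\theta=2$. Let $\theta_0=1$, and let $x_0$, $x_\infty$, $\theta_\infty$ and all other $\theta_n$ vanish. Then $y_1=2$, while the bound would be $0$ without the shift of index and $1$ with the shift alone.

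The constant in (5) cannot be lowered. For $U_n(x,\theta)=(1-1/n)x+c\theta/n$, $\theta_n=Mn^{-\alpha}$ and $\theta_\infty=0$, the left side of (5) equals $(cM/n)\sum_{s=1}^ns^{-\alpha}$, which is asymptotic to the right side.

We turn to Hebbian learning. Given samples $(\mathbf x_t,\mathbf y_t)$, the cascaded rule and its frozen version are

$$\mathbf v_{t+1}=(1-\alpha_t)\mathbf v_t+\alpha_tF(\mathbf y_t,\mathbf x_t,\mathbf u_t), \tag{6}$$

$$\hat{\mathbf v}_{t+1}=(1-\alpha_t)\hat{\mathbf v}_t+\alpha_tF(\mathbf y_t,\mathbf x_t,\mathbf u^*). \tag{7}$$

We assume that $\alpha_t\ge0$, that $\sum_t\alpha_t=\infty$, and that $\alpha_t\le1$ for large $t$. The last condition follows from the customary square summability.

**THEOREM 2.2** *Let $\|\cdot\|$ be a norm on random vectors, finite on the vectors considered. Suppose that $\|\mathbf u_t-\mathbf u^*\|\to0$ and that, for some $K>0$ and all large $t$,*

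$$\|F(\mathbf y_t,\mathbf x_t,\mathbf u_t)-F(\mathbf y_t,\mathbf x_t,\mathbf u^*)\|\le K\|\mathbf u_t-\mathbf u^*\|. \tag{8}$$

1. *We have $\|\mathbf v_t-\hat{\mathbf v}_t\|\to0$. Hence if either sequence converges, both converge to the same limit $\mathbf v^*$.*

2. *Let $\alpha_t=c/t$ for $t\ge1$. Let $\|\mathbf u_t-\mathbf u^*\|=\mathcal O(r_t)$, where $r_t>0$ and $t^\beta r_t$ is eventually nondecreasing for some $0<\beta<c$. Then $\|\mathbf v_t-\hat{\mathbf v}_t\|=\mathcal O(r_t)$. Hence, if $\mathbf v^*$ exists,*

$$\|\mathbf v_t-\mathbf v^*\|=\mathcal O\big(\max(r_t,\|\hat{\mathbf v}_t-\mathbf v^*\|)\big).$$

In place of (8), Szepesvári assumes identically distributed samples, a norm that depends only on the distribution, and the Lipschitz inequality at $t=0$ for every $\mathbf u$. We read $\mathbf u$ as a random vector having an arbitrary joint distribution with the sample. Giving $(\mathbf y_0,\mathbf x_0,\mathbf u)$ the distribution of $(\mathbf y_t,\mathbf x_t,\mathbf u_t)$ then yields (8). For an $L^p$ norm, with $\mathbf u_t$ independent of the current sample, constant vectors $\mathbf u$ suffice by Fubini's theorem.

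Constant vectors do not suffice in general. Let $\mathbf x_t$ be uniform on $[0,1)$, let $\mathbf u_t=1/(t+1+\mathbf x_t)$ and $\mathbf u^*=0$. Put $F=1$ when $\mathbf u\ne0$ and $1/\mathbf u-\mathbf x$ is an integer, and $F=0$ otherwise. For each constant $\mathbf u$ we have $F=0$ almost surely, yet $\mathbf v_t\to1$ and $\hat{\mathbf v}_t\to0$.

The original statement of Part 2 puts no condition on the rate, but some condition is necessary for every $c>0$. Take $F=\mathbf u$ on the real line, $\mathbf u^*=0$, zero initial weights and an integer $m>c$. Let $\mathbf u_t=0$ for $t<m$ and $\mathbf u_t=\prod_{j=m}^t(1-c/j)$ for $t\ge m$, which is of order $t^{-c}$. Then $\hat{\mathbf v}_t=0$, while induction gives $\mathbf v_{t+1}=c\,\mathbf u_t\sum_{j=m}^t1/j$. Thus $\mathbf v_t$ converges more slowly than both $\mathbf u_t$ and $\hat{\mathbf v}_t$. The usual rate $r_t=t^{-1/2}$ is covered by Theorem 2.2 whenever $c>1/2$.

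## 3 Application: the PCA-Hebbian network

We apply Theorem 2.2 along individual sample paths to the example treated in (Szepesvári, 1996), the network of (Michaels, 1995).

### 3.1 Preliminaries

Let $\xi_1,\xi_2,\dots$ be bounded i.i.d. random vectors and let $f$ be bounded and measurable. Put $R=E[\xi_1\xi_1^T]$ and $S=E[f(\xi_1)\xi_1^T]$, and assume that $R$ is positive definite. The best linear approximation of $f$ in mean square has the matrix $SR^{-1}$.

Let $r_t=\sqrt{(\log\log t)/t}$ for $t\ge3$. By the law of the iterated logarithm (Hartman and Wintner, 1941), the mean of $t$ i.i.d. variables of finite variance differs from their expectation by $\mathcal O(r_t)$ almost surely. This applies to the sample means $R_t$ and $S_t$ corresponding to $R$ and $S$.

### 3.2 The algorithm

The first layer produces matrices $P_t$. We assume that almost surely $P_t=P+\mathcal O(r_t)$, where $P$ is orthogonal and $\Lambda=P^TRP$ is diagonal. With $\eta_t=P_t^T\xi_t$, the remaining weights are updated by

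$$\Lambda_{t+1}=\Big(1-\frac1t\Big)\Lambda_t+\frac1t\,\eta_t\eta_t^T,\qquad Q_{t+1}=\Big(1-\frac1t\Big)Q_t+\frac1t\,f(\xi_t)\eta_t^T\operatorname{diag}(\Lambda_{t+1})^{-1}.$$

The reciprocal of a vanishing diagonal entry is taken to be zero.

### 3.3 Convergence properties

Fix a sample path on which the above bounds hold, and use Theorem 2.2 with an ordinary matrix norm, $c=1$ and $\beta=1/2$. For the first rule take $\mathbf u_t=P_t$. Condition (8) holds since $\xi_t$ and $P_t$ are bounded. The frozen rule produces $P^TR_tP$, so $\Lambda_t=\Lambda+\mathcal O(r_t)$.

For the second rule take $\mathbf u_t=(P_t,\Lambda_{t+1})$. The diagonal of $\Lambda_{t+1}$ is eventually bounded away from zero, so (8) holds for large $t$. The frozen rule produces $S_tP\Lambda^{-1}$, so $Q_t=SP\Lambda^{-1}+\mathcal O(r_t)$. The matrix computed by the network therefore satisfies

$$Q_tP_t^T=SR^{-1}+\mathcal O\Big(\sqrt{\frac{\log\log t}{t}}\Big)$$

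with probability one.

## Appendix

We prove one lemma, then Theorem 2.1, and finally Theorem 2.2.

**LEMMA A.1** *Let $C>0$ and $0<\gamma<1$. Suppose that $d_t,e_t\ge0$ and $a_t\in[0,1]$ satisfy (1) for all $t\ge m$, and that $a_md_m=0$. Then for each $n\ge m$ there is an index $s=s(n)\in[m,n]$, nondecreasing in $n$, such that*

$$d_{n+1}\le\frac{C}{1-\gamma}\,e_s\,(a_{s+1}\cdots a_n)^\gamma. \tag{9}$$

*Proof.* Let $H_t=\max\{a_t^\gamma d_t,\ Ce_t/(1-\gamma)\}$. By (1) and Bernoulli's inequality $a^{1-\gamma}\le1-(1-\gamma)(1-a)$,

$$d_{t+1}\le\big(a_t^{1-\gamma}+(1-\gamma)(1-a_t)\big)H_t\le H_t.$$

Let $s$ be the last index in $[m,n]$ at which the second entry attains the maximum. It exists because the first entry vanishes at $m$, and it is nondecreasing in $n$. Then $d_{s+1}\le Ce_s/(1-\gamma)$, and $d_{t+1}\le a_t^\gamma d_t$ for $s<t\le n$. This gives (9). $\square$

*Proof of Theorem 2.1.* Put $d_t=\|y_t-x_t\|$, $e_t=\|\theta_t-\theta_\infty\|$ and $a_t=L_t^x$. Since $\|y_t-x_\infty\|\le\|x_t-x_\infty\|+d_t$, it suffices to bound $d_t$. The triangle inequality through the point $U_t(y_t,\theta_\infty)$ gives

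$$d_{t+1}\le a_td_t+L_t^\theta e_t. \tag{10}$$

*Part 1* is (10) iterated from $d_0=0$.

*Part 2.* By (4) and (10), the lemma applies with $m=0$ and $\gamma=1/2$. The index $s(n)$ either tends to infinity or is eventually constant. In the first case $e_s\to0$ in (9), and the product is at most 1. In the second case $e_s$ is eventually fixed, and the product tends to zero by (4). Either way $d_n\to0$.

*Part 3.* Here $a_1=0$, and $L_t^\theta\le c(1-a_t)$ for $t\ge1$. So the lemma applies with $m=1$, $C=c$ and $\gamma=\alpha$. Since $a_{s+1}\cdots a_n\le\frac{s}{s+1}\cdots\frac{n-1}{n}=\frac sn$, it gives

$$d_{n+1}\le\frac{c}{1-\alpha}\,Ms^{-\alpha}\Big(\frac sn\Big)^\alpha=\frac{cM}{1-\alpha}\,n^{-\alpha}.\qquad\square$$

*Proof of Theorem 2.2.* Choose $m\ge1$ so that $\alpha_t\le1$ and (8) hold for $t>m$. For Part 2, require also that $t^\beta r_t$ be nondecreasing for $t\ge m$. Let $d_t=\|\mathbf v_t-\hat{\mathbf v}_t\|$, and for $t>m$ let $a_t=1-\alpha_t$ and $e_t=\|\mathbf u_t-\mathbf u^*\|$. Subtracting (7) from (6) and using (8) gives (1) with $C=K$ for $t>m$. Setting $a_m=0$ and $e_m=d_{m+1}/K$ makes (1) true at $t=m$ as well, so the lemma applies.

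*Part 1.* For fixed $s\ge m$ we have $a_{s+1}\cdots a_n\le\exp\big(-\sum_{t=s+1}^n\alpha_t\big)\to0$. The two cases for $s(n)$ considered above give $d_n\to0$.

*Part 2.* Since $1/t\ge\log\frac{t+1}{t}$, the same exponential is at most $\big(\frac{s+1}{n+1}\big)^c$. Choose $M$ with $e_t\le Mr_t$ for all $t\ge m$. By monotonicity, $e_s\le Mr_{n+1}\big(\frac{n+1}{s}\big)^\beta$. Now (9) with $\gamma=\beta/c$ gives

$$d_{n+1}\le\frac{KM}{1-\beta/c}\Big(\frac{s+1}{s}\Big)^\beta r_{n+1}\le\frac{2^\beta KM}{1-\beta/c}\,r_{n+1}.\qquad\square$$
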